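# Pausing Learning in Reset-Free Non-stationary Reinforcement Learning: The Minimax Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a changing environment can forecast its future $Q$ values, and it must decide how often to refit the forecasts. Lee et al. (2024) argued that learning should sometimes be paused, on the basis of experiments and an upper bound on the dynamic regret. We determine the minimax regret of acting on forecasts. The agent lives through one trajectory of $T$ steps with no resets, and rewards and transitions may change arbitrarily at every step. It consults $N$ forecasters that are refitted $M$ times and whose forecasts span at most $d$ dimensions at each step, so that $d\le 3|\mathcal S||\mathcal A|$ in the tabular case. An unknown forecaster has an unknown error $\varepsilon$. We give a polynomial-time algorithm whose regret against the clairvoyant optimal policy is
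$$\widetilde O\big(\sqrt{dT\log N}+M+\varepsilon\sqrt d\,T\big),$$
and we prove that, for large pools, all three terms are necessary up to logarithms. The bound involves no variation budget, model class or mixing assumption. The middle term says that each refit has a price. We exhibit an environment and a pool for which continual refitting forces regret $\Omega(T/\log T)$ on every agent, while pausing gives $\widetilde O(\sqrt T)$.

## 1. Introduction

A deployed controller cannot restart the world, and the world does not hold still while the controller learns. Most guarantees for non-stationary reinforcement learning (RL) cover only slow or rare change, because they scale with the total variation of the rewards and transitions. Daily demand cycles and moving targets have variation linear in time, although they are often predictable. This motivates methods that forecast value functions and act on the forecasts (Chandak et al., 2020; Lee et al., 2024).

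Lee et al. (2024) raised a further point: learning without interruption need not be best. They bounded the dynamic regret by an optimization error, a forecast error and variation budgets, and showed that a positive hold duration can reduce this bound. Their work leaves two questions. Is one good $Q$ forecaster, hidden among many bad ones, enough for low regret however fast the environment moves? And is the benefit of pausing a property of the problem, or only of an upper bound?

An example shows why frequent refitting can hurt. A lock opens only after a secret sequence of $k$ binary actions. A lamp shows whether the attempt is still on track, but the meaning of its two colors is redrawn at every step. Take one forecaster for each possible secret. A forecaster that refits after seeing the lamp can always reinterpret the color to fit its own theory. No theory is then contradicted before its entire sequence has been tried, and the agent needs about $2^k$ attempts. A forecaster whose learning is paused cannot explain away the lamp, so the agent can test it.

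This paper answers both questions. Our main result, Theorems 5.4 and 5.5, is that for $N\ge\max\{d,2T\}$ the minimax dynamic regret is
$$\widetilde\Theta\Big(\min\Big\{T,\ \underbrace{\sqrt{dT\log N}}_{\text{selection}}+\underbrace{M}_{\text{updates}}+\underbrace{\varepsilon\sqrt d\,T}_{\text{forecast error}}\Big\}\Big).$$
The upper bound holds for every $N$, and the agent sees the forecast for time $t$ only at time $t$. To our knowledge, this is the first $\sqrt T$ dynamic regret bound for reset-free RL with arbitrarily changing dynamics that assumes only a realizable class of time-varying $Q$ functions and is logarithmic in the size of the class.

Section 3 states the problem. Section 4 presents the algorithm, which follows one forecaster at a time and lets all of them bet on each transition. Section 5 gives the upper and lower bounds. It then derives a strict separation between pausing and continual updating (Corollary 5.6), the optimal hold duration (Corollary 5.7), and $\sqrt T$ regret under parametric trends (Corollary 5.8). All proofs are in the appendices.

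### Notations

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. The pseudoinverse of $\Sigma$ is $\Sigma^+$. Soft thresholding at level $\delta$ is $[x]_\delta=\operatorname{sign}(x)\max\{|x|-\delta,0\}$. The function $x\mapsto[x]_\delta^2$ is convex and has derivative $2[x]_\delta$. We assume $T,N\ge2$ and set $\Lambda=1+\lceil\log_2T\rceil$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$.

## 2. Related works

### Non-stationary RL

Sliding windows and restarts give regret bounds in terms of variation budgets (Cheung et al., 2020; Mao et al., 2021), and Wei and Luo (2021) remove the need to know the budget. These bounds are vacuous when the variation is linear in $T$. With arbitrary transitions and bandit feedback, even competing with a fixed policy is exponentially hard in the episode length (Tian et al., 2021). Appel and Kosoy (2025) and Liu et al. (2026) obtain square-root regret under adversarial dynamics. Their setting is episodic, and their benchmark is a fixed maximin value.

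### RL with forecasts and contexts

The closest work in motivation is Lee et al. (2024). Their MDP is frozen during each episode, and they pause the gradient steps of the policy. Our MDP changes within the trajectory, and we pause the dependence of the forecasts on the agent's data. Li et al. (2023) combine one untrusted $Q$ predictor with a robust baseline, and Lu et al. (2026) study predictions of transitions.

Treating time as a context relates our problem to contextual MDPs. The square-root bounds of Levy et al. (2023; 2026) use resets, a context revealed before the episode, and realizable classes for the transitions and rewards. Our dimension $d$ is a time-varying analogue of the linear $Q^*/V^*$ condition of Du et al. (2021).

### Techniques that we borrow

Favoring optimistic hypotheses comes from Feel-Good Thompson sampling (Zhang, 2022). Letting hypotheses bet against a pessimistic market forecast follows Appel and Kosoy (2025). Changing a sampled expert rarely while preserving its law goes back to Kalai and Vempala (2005) and Geulen et al. (2010). The symmetry argument for leverage scores of a random subsample appears in Cohen et al. (2015). The lower bounds adapt constructions of Auer et al. (2002), Krishnamurthy et al. (2016), Tian et al. (2021), Du et al. (2020) and Lattimore et al. (2020). The main new ingredient is the switching rule of Section 4, together with its use in Lemma 5.3.

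## 3. Problem Statement

**Time-varying Markov decision process.** The state space $\mathcal S$ and action space $\mathcal A$ are finite. The environment is an initial state $s_1$ and an arbitrary sequence of unknown kernels $P_1,\dots,P_T$, fixed in advance. At time $t$ the agent plays $a_t$ in state $s_t$ and observes $(r_t,s_{t+1})\sim P_t(\cdot\mid s_t,a_t)$, where $r_t\in[0,1]$. There are no resets.

**Dynamic regret.** Set $V^*_{T+1}=0$, $Q^*_t(s,a)=\mathbb E_{(r,s')\sim P_t(\cdot\mid s,a)}[r+V^*_{t+1}(s')]$ and $V^*_t(s)=\max_aQ^*_t(s,a)$. The dynamic regret is
$$\mathfrak R(T)=V_1^*(s_1)-\mathbb E\sum_{t=1}^Tr_t .$$
The benchmark is thus the best policy that knows all present and future kernels.

**Forecasts.** Just before the agent acts at time $t$, each forecaster $i\in[N]$ discloses a table $q^i_t:\mathcal S\times\mathcal A\to[0,1]$. From it we define a value, a gain and a bias:
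$$v^i_t(s)=\max_aq^i_t(s,a),\qquad \rho^i_t=\min_sv^i_t(s),\qquad u^i_t(s)=v^i_t(s)-\rho^i_t .$$

**Update times and hold intervals.** The update times $1=t_1<\dots<t_M\le T$ are fixed and known, and $t_{M+1}=T+1$. We call $[t_m,t_{m+1})$ a hold interval. Continual updating is the case $M=T$.

**Assumption 3.1 (Paused learning).** For $t\in[t_m,t_{m+1})$, the table $q^i_t$ is a function of the trajectory up to and including $s_{t_m}$. This function is fixed before the interaction and may depend on the environment in any way.

Forecasters may also read external signals in real time. If those signals are independent of the randomness of the agent and of the transitions, we simply condition on them.

**Definition 3.2 (Forecast error).** Forecaster $f$ is *$\varepsilon$-accurate* if, almost surely, its tables satisfy
$$\Big|q^f_t(s,a)-\mathbb E_{(r,s')\sim P_t(\cdot\mid s,a)}\big[r+u^f_{t+1}(s')\big]\Big|\le\varepsilon\qquad\text{for all }t<T,\ s,\ a .$$

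**Definition 3.3 (Forecast dimension).** Let $x^i_t=(1,q^i_t,u^i_{t+1})\in\mathbb R^{1+|\mathcal S||\mathcal A|+|\mathcal S|}$. The pool has *dimension at most $d$* if, for each $t<T$, the vectors $x^1_t,\dots,x^N_t$ always span at most $d$ dimensions.

One can always take $d=1+|\mathcal S||\mathcal A|+|\mathcal S|$. The subspace may change at every step.

**Example.** The relative optimal $Q$ function is $q^*_t=Q^*_t-\min_sV^*_{t+1}(s)$. Suppose it takes values in $[0,1]$. If every $V_t^*$ has span at most $B$, this holds after dividing the rewards by $1+B$. Then $q^*$ is $0$-accurate, and a forecaster within $\varepsilon$ of $q^*$ in sup norm is $3\varepsilon$-accurate.

Accuracy does not require knowledge of the far future. A table that solves the average-reward Bellman equation of the *current* kernel is $\omega$-accurate if its bias moves by at most $\omega$ per step.

## 4. Method

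The algorithm keeps a weight on each forecaster. It acts greedily for one sampled forecaster, which we call the *leader*. A forecaster gains weight when it claims that the agent is making mistakes, and it loses weight when its bets on transitions fail.

**Parameters.** We assume $2\Lambda\sqrt{dT\log(N\Lambda)}\le T$, since otherwise our regret bound is trivial. Let $\kappa$ be the largest power of two not exceeding $\Lambda\sqrt{dT/\log(N\Lambda)}$. Then $\Lambda^2d\le\kappa\le T$. Set
$$\eta=\frac1{3200\kappa},\qquad L=\Big\lceil\frac{\kappa}{\Lambda^2d}\Big\rceil,\qquad\mathcal K=\{1,2,4,\dots,\kappa\}.$$
Since $\varepsilon$ is unknown, we make $\Lambda$ copies of each forecaster, with tolerances $1,\frac12,\dots,2^{1-\Lambda}$. From now on, $i,j,g$ index these $N\Lambda$ copies, and $\delta_i$ is the tolerance of copy $i$.

**Blocks.** Cut each hold interval into blocks of length $L$, with the last one possibly shorter. For a block $I$, let $I^\circ$ be $I$ without its last time. Let $\nu$ be the normalized weights at the start of $I$. They stay frozen during $I$. A bar denotes a $\nu$-average, as in $\bar\delta=\sum_i\nu_i\delta_i$.

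We write $\mathbb E_I$ for expectation given everything that happened before the first leader of $I$ is drawn. By Assumption 3.1, all tables of the block are deterministic under $\mathbb E_I$, although the agent has not yet seen them.

**Isolation scores.** A leader is useful when its errors also expose other forecasters. To measure this, fix $t\in I^\circ$, a copy $g$ and $k\in\mathcal K$. Draw $J_1,\dots,J_{k-1}$ independently from $\nu$, and put
$$\lambda=(x^g_t)^\top\Big(x^g_t(x^g_t)^\top+\sum_{n:\ \delta_{J_n}=\delta_g}x^{J_n}_t(x^{J_n}_t)^\top\Big)^+x^g_t. \tag{1}$$
Let $\ell_{t,k}(g)$ be the mean of $\lambda$ over these draws. The *isolation score* of $g$ is
$$\alpha_t(g)=\sum_{k\in\mathcal K}\frac{k}{2\kappa}\,\ell_{t,k}(g).$$

**Proposition 4.1 (Few forecasters are isolated).** We have $\alpha_t(g)\in[0,1]$. For every tolerance $\delta$ and every $k\in\mathcal K$,
$$\sum_{g:\delta_g=\delta}\nu_g\ell_{t,k}(g)\le\frac dk,\qquad\sum_{g:\delta_g=\delta}\nu_g\alpha_t(g)\le\frac{\Lambda d}{2\kappa}.$$
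In particular, $\bar\alpha_t\le\Lambda^2d/(2\kappa)$.

**Switching rule.** The first leader of a block is drawn from $\nu$. After step $t\in I^\circ$, draw a challenger $j\sim\nu$. Toss independent coins with heads probabilities $\alpha_t(g_t)$ and $\alpha_t(j)$. If either shows heads, set $g_{t+1}=j$. Otherwise keep $g_{t+1}=g_t$.

This rule ignores the rewards and transitions observed during the block. The environment therefore cannot unseat a leader just before that leader's forecast gain rises.

**Proposition 4.2 (Leader process).** Under $\mathbb E_I$ the following hold.

1. For every $t\in I$, the leader $g_t$ has law $\nu$.
2. The number $X$ of leader changes in $I$ satisfies $\mathbb E_IX\le|I|\Lambda^2d/\kappa$.
3. For every $\tau\in I^\circ$, given the entire history up to the choice of $g_\tau$, the expectation of $\sum_{t\in I^\circ,\,t\ge\tau}\alpha_t(g_t)$ is at most $3/2$.

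**Bets.** Each copy starts a block with capital $K_i=1$. It is *retired* for the rest of the block once $K_i<1/2$. Let $O_t$ be the set of copies retired before step $t$. For an outcome $(r,s')$, define
$$D^i_t(r,s')=r+u^i_{t+1}(s')-q^i_t(s_t,a_t)\in[-1,2],\qquad Z_t=\bar D_t-D^{g_t}_t .$$
For a distribution $P$ on $\{0,1\}\times\mathcal S$, write $D^i_t(P)$ and $Z_t(P)$ for the means under $P$. Let $\widehat P$ attain the maximum of the concave program
$$\Psi_t=\max_P\Big\{Z_t(P)-25\kappa\sum_{i\notin O_t}\nu_i\,[D^i_t(P)]^2_{\delta_i}\Big\}. \tag{2}$$
The program does not involve the realized outcome $o_t=(r_t,s_{t+1})$. Each copy $i\notin O_t$ stakes $b_i=-[D^i_t(\widehat P)]_{\delta_i}/64$, and its capital changes by
$$Y^i_t=b_iD^i_t(o_t)+\delta_i|b_i|+32b_i^2. \tag{3}$$
Retired copies have $Y^i_t=0$.

**Proposition 4.3 (Bets).** All capitals stay positive, and the following hold.

1. For every $t\in I^\circ$, we have $\eta Z_t(o_t)+\bar Y_t\le\eta\Psi_t$.
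2. If copy $f$ is $\delta_f$-accurate, its final capital satisfies $\mathbb E_I\log K_f\ge0$.

**Weight update.** Copy $i$ claims that the action at time $t$ lost $\Delta^i_t=v^i_t(s_t)-q^i_t(s_t,a_t)\in[0,1]$. It is credited for these claims and charged for its tolerance through the factor
$$E_i=1+\eta\sum_{t\in I}\Delta^i_t-4\eta\sqrt{\Lambda d}\,\delta_i|I|. \tag{4}$$

> **Algorithm 1: Hold and Bet**
>
> 1. Set $w_i=1/(N\Lambda)$ for every copy.
> 2. **For** each block $I$:
>    1. Set $\nu=w/\sum_iw_i$ and $K_i=1$ for all $i$. Draw the first leader from $\nu$.
>    2. **For** each $t\in I$:
>       - Play $a_t\in\arg\max_aq^{g_t}_t(s_t,a)$ and observe $o_t$.
>       - If $t\in I^\circ$, receive the tables for time $t+1$, update the capitals by (2) and (3), and choose $g_{t+1}$ by the switching rule.
>    3. Set $w_i\leftarrow w_i\sqrt{K_iE_i}$ for all $i$.

The running time is polynomial in $|\mathcal S|,|\mathcal A|,N$ and $T$. To toss an $\alpha_t(g)$-coin, pick $k$ with probability $k/(2\kappa)$, sample (1), and return heads with probability $\lambda$. With the leftover probability, return tails. The analysis uses only the first-order optimality condition of (2), and meeting it within $1/T$ adds $O(1)$ to the regret.

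## 5. Theoretical Analysis

Subsection 5.1 bounds the regret of Algorithm 1. Subsection 5.2 shows that each term of the bound is necessary. Subsection 5.3 draws the consequences for pausing.

### 5.1 Regret analysis

We first reduce the regret to the losses claimed by an accurate forecaster.

**Lemma 5.1 (Claimed regret).** If $f$ is $\varepsilon$-accurate, then
$$\mathfrak R(T)\le\mathbb E\sum_{t=1}^T\Delta^f_t+2\varepsilon T+M+1 .$$

Large claims make the weight of $f$ grow, so it suffices to show that the total weight grows slowly. The next lemma bounds the cost of one step. It holds for every retired set, even one that depends on the leader. Let $p_g=\nu\{i:\delta_i=\delta_g\}$.

**Lemma 5.2 (Cost of a step).** Let $t\in I^\circ$ and $g=g_t$. If $k\in\mathcal K$ and $(k-1)\nu(O_t)\le1/2$, then
$$\Psi_t\le8\ell_{t,k}(g)+4\delta_g\sqrt{\kappa\,p_g\,\alpha_t(g)}+\bar\delta+2\nu(O_t)+\frac1\kappa .$$

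The environment can raise this cost by retiring the forecasters that resemble the leader. The switching rule limits how long it can profit from doing so, and the retired weight pays for the damage.

**Lemma 5.3 (Cost of a block).** For every block $I$,
$$\mathbb E_I\log\sum_i\nu_i\sqrt{K_iE_i}\ \le\ \frac\eta2\Big(3+\frac{10\Lambda^2d\,|I|}{\kappa}\Big).$$

**Theorem 5.4 (Dynamic regret).** Suppose that Assumption 3.1 holds, the pool has dimension at most $d$, and some forecaster is $\varepsilon$-accurate. Without knowing that forecaster or $\varepsilon$, Algorithm 1 satisfies
$$\mathfrak R(T)\le13000\,\Lambda\sqrt{dT\log(N\Lambda)}+7M+34\sqrt{\Lambda d}\;\varepsilon T .$$
Its expected number of leader changes is at most $M+4\Lambda\sqrt{dT\log(N\Lambda)}$.

### 5.2 Lower bound

**Theorem 5.5 (All three terms are necessary).** There is a universal constant $c>0$ with the following property. Let $d\ge7$, $N\ge\max\{d,2T\}$ and $\varepsilon\ge0$, and fix any $M$ update times. For every agent there is an instance satisfying the hypotheses of Theorem 5.4 on which
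$$\mathfrak R(T)\ge c\min\Big\{T,\ \sqrt{\frac{dT\log N}{\log d}}+\frac{M}{\log(2M)}+\varepsilon T\sqrt{\frac{d}{\log(2T)}}\Big\}.$$
In this instance the accurate forecaster is also within $\varepsilon$ of $q^*$ in sup norm. The term in $M$ already arises with two states, two actions and a forecaster that outputs $q^*$ exactly.

### 5.3 Theoretical insight

The benefit of pausing can be seen with the environment and the pool held fixed.

**Corollary 5.6 (Pausing beats continual updating).** There is a distribution over two-state, two-action environments and pools of at most $T$ forecasters such that:

1. One forecaster outputs $q^*$ exactly under every update schedule.
2. With an update at every step, every agent has expected regret at least $T/(8\log_2T)$.
3. With at most $\sqrt T$ updates, Algorithm 1 has regret $O(\sqrt T\log^{3/2}T)$.

In general, a long pause makes forecasts stale. The two theorems identify the right balance.

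**Corollary 5.7 (Optimal hold duration).** Let $d$ and $N$ be as in Theorem 5.5. Suppose that updating every $H$ steps gives error $\beta H^a$, where $a>0$ is fixed and $T^{-(1+a)}\le\beta\sqrt d\le1$. The minimax regret for hold duration $H$ is
$$\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{dT\log N}+\frac TH+\beta H^a\sqrt d\,T\Big\}\Big).$$
Up to logarithmic factors, it is minimized at $H^*=\lceil(\beta\sqrt d)^{-1/(1+a)}\rceil$.

Finally, a parametric family of trends can serve as the pool, with no refitting at all.

**Corollary 5.8 (Parametric trends).** Let $\{q^\theta_t:\theta\in[0,1]^p\}$ be tables that do not depend on the trajectory and are $G$-Lipschitz in $\theta$ for the sup norms, with $G\ge1$. If some $\theta$ is $\varepsilon$-accurate, there is an agent with
$$\mathfrak R(T)=\widetilde O\Big(\sqrt{|\mathcal S||\mathcal A|\,pT\log(2G)}+\sqrt{|\mathcal S||\mathcal A|}\,\varepsilon T\Big).$$

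This covers bounded linear trends in known functions of time, the form of forecast used by Lee et al. (2024). It also covers sinusoids with unknown frequencies. The variation budgets may be linear in $T$, and the kernels themselves need not follow any trend.

## 6. Conclusion

This paper determined, up to logarithms, the minimax dynamic regret of reset-free RL with a large pool of $Q$ forecasters. The speed of the environment does not enter the rate. The rate is set by the size and dimension of the pool, the error of its best member, and the number of refits. Refitting is therefore worthwhile, in the minimax sense, only when it reduces the forecast error enough to cover its own cost.

The results have several limits. The constants are large, and we report no experiments. The running time is polynomial in $N$, and hence exponential in $p$ in Corollary 5.8. The error must be bounded uniformly in time, for the realized sequence of kernels. The lower bound on the error term uses many actions, so the factor $\sqrt{|\mathcal S||\mathcal A|}$ multiplying $\varepsilon T$ may be improvable in the tabular case.

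## Appendix A. Proofs

**Proof of Proposition 4.1.** Lemma B.1 gives $\lambda\in[0,1]$. Since $\sum_{k\in\mathcal K}k<2\kappa$, we have $\alpha_t(g)\in[0,1]$.

Draw $k$ copies independently from $\nu$. For each draw with tolerance $\delta$, compute (1) relative to the other $k-1$ draws. By Lemma B.1, these numbers sum to at most $d$. By symmetry, the expected sum is $k\sum_{g:\delta_g=\delta}\nu_g\ell_{t,k}(g)$. This proves the first inequality. The other two follow because $|\mathcal K|\le\Lambda$ and there are $\Lambda$ tolerances. ∎

**Proof of Proposition 4.2.** Under $\mathbb E_I$ the functions $\alpha_t$ are deterministic. Thus $(g_t)$ is a Markov chain driven only by fresh randomness of the agent.

(1) If $g_t\sim\nu$, then for $j\ne g$,
$$\Pr(g_t=g,\ g_{t+1}=j)=\nu_g\nu_j\big(1-(1-\alpha_t(g))(1-\alpha_t(j))\big).$$
This is symmetric in $g$ and $j$, so $g_{t+1}\sim\nu$.

(2) A change after step $t$ has probability at most $2\bar\alpha_t\le\Lambda^2d/\kappa$.

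(3) Let $\zeta$ be the first time $t\ge\tau$ in $I^\circ$ at which the *leader's* coin shows heads, with $\zeta=\infty$ if there is none. The terms with $t\le\zeta$ have total conditional expectation $\sum_t\Pr(\zeta=t)\le1$.

On $\{\zeta=t\}$, the next leader is the challenger, which has law $\nu$ and is independent of this event. By the computation in (1), all later leaders also have conditional law $\nu$. The terms after $\zeta$ therefore contribute at most
$$\sum_{t\in I^\circ}\bar\alpha_t\le(L-1)\frac{\Lambda^2d}{2\kappa}\le\frac12 .\qquad ∎$$

**Proof of Proposition 4.3.** We have $|b_i|\le1/32$, so $|Y^i_t|\le4|b_i|\le1/8$. Only capitals of at least $1/2$ change, so all capitals stay positive.

(1) Let $P$ put mass $r_t$ on $(1,s_{t+1})$ and mass $1-r_t$ on $(0,s_{t+1})$. Then $D^i_t(P)=D^i_t(o_t)$ for every $i$. Since $25\kappa\eta=1/128$, first-order optimality of $\widehat P$ in the direction of $P$ gives
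$$\eta Z_t(o_t)+\sum_{i\notin O_t}\nu_ib_iD^i_t(o_t)\le\eta Z_t(\widehat P)+\sum_{i\notin O_t}\nu_ib_iD^i_t(\widehat P).$$
Add $\sum_{i\notin O_t}\nu_i(\delta_i|b_i|+32b_i^2)$ to both sides. The left side becomes $\eta Z_t(o_t)+\bar Y_t$. The right side becomes $\eta\Psi_t$, because
$$b_iD^i_t(\widehat P)+\delta_i|b_i|+32b_i^2=-\tfrac1{128}[D^i_t(\widehat P)]^2_{\delta_i}.$$

(2) Suppose $f\notin O_t$, and let $K\ge1/2$ be its current capital. We use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, together with $(Y^f_t)^2\le16b_f^2$, to get
$$\log\frac{K+Y^f_t}{K}\ge\frac{Y^f_t-2(Y^f_t)^2}{K}\ge\frac{b_fD^f_t(o_t)+\delta_f|b_f|}{K}.$$
Times $t$ and $t+1$ lie in the same hold interval. Hence $K$, $b_f$ and the function $D^f_t$ are determined before $o_t$ is drawn. The conditional mean of $D^f_t(o_t)$ is at most $\delta_f$ in absolute value, so the right side has nonnegative conditional mean. Summing over $t$ proves the claim. ∎

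**Proof of Lemma 5.1.** The definitions give, for every $i$ and $t<T$,
$$\Delta^i_t=D^i_t(o_t)-r_t+\rho^i_t+u^i_t(s_t)-u^i_{t+1}(s_{t+1}). \tag{5}$$
Backward induction from $V^*_T\le1$, using Definition 3.2, shows that almost surely
$$V^*_t(s)\le u^f_t(s)+1+\sum_{\tau=t}^{T-1}(\rho^f_\tau+\varepsilon)\qquad\text{for all }t,s.$$
Take $t=1$, and sum (5) over $t<T$ with $i=f$. Since $u^f_T\le1$ and $r_T\ge0$,
$$V^*_1(s_1)-\sum_{t\le T}r_t\le\sum_{t<T}\Delta^f_t-\sum_{t<T}D^f_t(o_t)+\varepsilon T+2 .$$
If $t+1$ is not an update time, then $u^f_{t+1}$ is determined before $o_t$, and so $\mathbb ED^f_t(o_t)\ge-\varepsilon$. At the other $M-1$ times, $D^f_t(o_t)\ge-1$. Taking expectations completes the proof. ∎

**Proof of Lemma 5.2.** Fix any $P$. Write $D_i=D^i_t(P)$ and $\sigma^2=\sum_{i\notin O_t}\nu_i[D_i]^2_{\delta_i}$. By Cauchy–Schwarz,
$$\bar D\le\sigma+\bar\delta+2\nu(O_t). \tag{6}$$

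To bound $|D_g|$, hold $g$, $O_t$ and $P$ fixed, and draw fresh samples $J_1,\dots,J_{k-1}$ from $\nu$. Let $\lambda$ be as in (1), let $n_g$ be the number of samples with tolerance $\delta_g$, and put $U=\sum_n[D_{J_n}]^2_{\delta_{J_n}}$. There is a single vector $y$ with $D_i=\langle y,x^i_t\rangle$ for all $i$. Lemma B.1 therefore gives
$$D_g^2\le\lambda\Big(D_g^2+\sum_{n:\ \delta_{J_n}=\delta_g}D_{J_n}^2\Big).$$
If $\lambda\le1/2$, this and the triangle inequality yield $|D_g|\le\sqrt{2\lambda}\,(\sqrt U+\delta_g\sqrt{n_g})$. If $\lambda>1/2$, then $|D_g|\le2\le4\lambda$. Since $\sqrt{2\lambda U}\le4\lambda+U/8$, in both cases
$$|D_g|\le4\lambda+U/8+\delta_g\sqrt{2\lambda n_g}.$$

Let $\mathcal E$ be the event that no sample lies in $O_t$. Then $\Pr(\mathcal E)\ge1/2$, $\mathbb E[U\mathbf 1_{\mathcal E}]\le k\sigma^2$ and $\mathbb En_g\le kp_g$. Multiply the last display by $\mathbf 1_{\mathcal E}$, average over the samples, and apply Cauchy–Schwarz:
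$$|D_g|\le8\ell_{t,k}(g)+\frac{k\sigma^2}4+2\delta_g\sqrt{2k\,\ell_{t,k}(g)\,p_g}. \tag{7}$$
By definition, $k\ell_{t,k}(g)\le2\kappa\alpha_t(g)$, so the last term is at most $4\delta_g\sqrt{\kappa p_g\alpha_t(g)}$.

The objective of (2) is at most $\bar D+|D_g|-25\kappa\sigma^2$. Insert (6) and (7). The terms containing $\sigma$ sum to at most $\sigma-24\kappa\sigma^2\le1/\kappa$. ∎

**Proof of Lemma 5.3.** Let $\vartheta$ be the $\nu$-mass of the copies that are retired at the end of the block. Sums over $t$ range over $I^\circ$ unless stated otherwise.

*Step 1: retirement lowers the total weight.* Since $|I|\le2\kappa/(\Lambda^2d)$, both the credit and the charge in (4) are at most $1/400$. Every retired copy thus has $\sqrt{E_i}-\sqrt{K_i}\ge1/4$. From $2\sqrt{KE}=K+E-(\sqrt E-\sqrt K)^2$ and $\log z\le z-1$, we obtain
$$2\log\sum_i\nu_i\sqrt{K_iE_i}\le\sum_t\bar Y_t+\eta\sum_{t\in I}\bar\Delta_t-4\eta\sqrt{\Lambda d}\,\bar\delta|I|-\frac\vartheta{16}. \tag{8}$$

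*Step 2: the bets cancel the claims.* The leader has $\Delta^{g_t}_t=0$. Subtracting (5) for $g_t$ from the $\nu$-average of (5) gives
$$\bar\Delta_t=Z_t(o_t)+(\bar\rho_t-\rho^{g_t}_t)+\big(\bar u_t(s_t)-\bar u_{t+1}(s_{t+1})\big)-\big(u^{g_t}_t(s_t)-u^{g_t}_{t+1}(s_{t+1})\big).$$
The second term has mean zero, because the gains are deterministic under $\mathbb E_I$ and $g_t\sim\nu$. The third telescopes to at most $1$. The fourth telescopes while the leader is unchanged, and so contributes at most $1+X$. The last time of the block adds a claim of at most $1$. Propositions 4.2(2) and 4.3(1) now give
$$\mathbb E_I\Big[\sum_t\bar Y_t+\eta\sum_{t\in I}\bar\Delta_t\Big]\le\eta\Big(\mathbb E_I\sum_t\Psi_t+3+\frac{\Lambda^2d|I|}\kappa\Big). \tag{9}$$

*Step 3: the retired mass pays for isolation.* Let $k_t$ be the largest $k\in\mathcal K$ with $(k-1)\nu(O_t)\le1/2$. It exists because $k=1$ qualifies. Let $\tau_k$ be the first $t\in I^\circ$ with $\nu(O_t)>1/(4k)$, or $\infty$ if there is none.

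If $k_t=k<\kappa$, then $2k$ does not qualify, and hence $t\ge\tau_k$. Using $\ell_{t,k}\le(2\kappa/k)\alpha_t$,
$$\sum_t\ell_{t,k_t}(g_t)\le\sum_t\ell_{t,\kappa}(g_t)+\sum_{k\in\mathcal K}\frac{2\kappa}k\sum_{t\ge\tau_k}\alpha_t(g_t).$$
By Propositions 4.1 and 4.2(1), the first sum on the right has mean at most $\Lambda d|I|/\kappa$.

The event $\{\tau_k=\tau\}$ is determined by the history up to the choice of $g_\tau$. Also, $\tau_k<\infty$ implies $1/k<4\vartheta$. By Proposition 4.2(3), the innermost sum has mean at most $\frac32\Pr(1/k<4\vartheta)$. Since $\mathcal K$ consists of powers of two, $\sum_{k\in\mathcal K}k^{-1}\mathbf 1\{1/k<4\vartheta\}\le8\vartheta$. Therefore
$$\mathbb E_I\sum_t\ell_{t,k_t}(g_t)\le\frac{\Lambda d|I|}\kappa+24\kappa\,\mathbb E_I\vartheta. \tag{10}$$

*Step 4: the charge pays for the tolerances.* Let $p(\delta)$ be the $\nu$-mass of the copies with tolerance $\delta$. By Cauchy–Schwarz and Proposition 4.1,
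$$\sum_{g:\delta_g=\delta}\nu_g\sqrt{\alpha_t(g)}\le\sqrt{\frac{p(\delta)\Lambda d}{2\kappa}} .$$
Since $g_t\sim\nu$, the second term in Lemma 5.2 has mean at most $4\bar\delta\sqrt{\Lambda d/2}\le3\bar\delta\sqrt{\Lambda d}$.

Apply Lemma 5.2 with $k=k_t$. Using (10), $\nu(O_t)\le\vartheta$ and $|I^\circ|\le\kappa$, we get
$$\mathbb E_I\sum_t\Psi_t\le\frac{9\Lambda d|I|}\kappa+194\kappa\,\mathbb E_I\vartheta+4\sqrt{\Lambda d}\,\bar\delta|I| .$$
Substitute this into (9), and then into (8). The terms in $\bar\delta$ cancel. The coefficient of $\mathbb E_I\vartheta$ is $194/3200-1/16<0$. What remains is at most $\eta(3+10\Lambda^2d|I|/\kappa)$. ∎

**Proof of Theorem 5.4.** We may assume $\varepsilon\le1$, since $\mathfrak R(T)\le T$. There are at most $M+T/L\le M+\Lambda^2dT/\kappa$ blocks. The total weight starts at $1$, so by Lemma 5.3 its final value $W$ satisfies
$$\mathbb E\log W\le\frac\eta2\Big(3M+\frac{13\Lambda^2dT}\kappa\Big).$$

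Let $f$ be the copy of the accurate forecaster with the smallest tolerance $\delta_f\ge\varepsilon$. Then $\delta_f\le2\varepsilon+1/T$. For $x,y\in[0,1/2]$ we have $\log(1+x-y)\ge x/2-2y$. Applying this to (4) and using Proposition 4.3(2), the final weight of $f$ satisfies
$$\mathbb E\log w_f\ge-\log(N\Lambda)+\frac\eta4\,\mathbb E\sum_{t=1}^T\Delta^f_t-4\eta\sqrt{\Lambda d}\,\delta_fT .$$
Since $w_f\le W$,
$$\mathbb E\sum_{t=1}^T\Delta^f_t\le12800\,\kappa\log(N\Lambda)+\frac{26\Lambda^2dT}\kappa+6M+16\sqrt{\Lambda d}\,(2\varepsilon T+1).$$

Put $R=\Lambda\sqrt{dT\log(N\Lambda)}$. The choice of $\kappa$ gives $\kappa\log(N\Lambda)\le R$ and $\Lambda^2dT/\kappa\le2R$. Also $16\sqrt{\Lambda d}+1\le17R$. Lemma 5.1 now yields the regret bound.

The leader changes at most once at each block boundary. By Proposition 4.2(2), it changes at most $\Lambda^2dT/\kappa$ times inside blocks in expectation. The total is at most $M+4R$. ∎

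**Proof of Theorem 5.5.** We give one random instance for each term. The largest of the three bounds is at least a third of their sum, and some realization of a random instance attains its average regret. Pools are padded to size $N$ with duplicates.

*Selection term.* Use one state and $n=d-1$ actions. Then $u^i_t=0$, the dimension is at most $d$, and $q^*_t$ is the vector of mean rewards. Let $k=\min\{T,\lfloor\log N/\log n\rfloor\}$. Form $k$ segments of length $m=\lfloor T/k\rfloor$, and give zero reward afterwards. In each segment, use an independent copy of the bandit in Lemma B.2.

There are $n^k\le N$ possible environments. Include one forecaster that outputs $q^*$ for each of them. The pool reveals nothing about the draw. By Lemma B.2, the regret is at least a constant times $k\min\{m,\sqrt{nm}\}$. This is at least a constant times $\min\{T,\sqrt{dT\log N/\log d}\}$.

*Update term.* The selection term covers $M=1$, so let $M\ge2$. Put $k=\lfloor\log_2M\rfloor$ and
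$$J=\min\{\lfloor M/k\rfloor,\,2^{k-1}\}\ge\frac{M}{4k}.$$
Let $\mathcal S=\mathcal A=\{0,1\}$, so the dimension is at most $7$. Group the first $Jk$ hold intervals into $J$ cycles of $k$ stages each. Rewards are zero after these cycles.

Draw a secret $f\in\{0,1\}^k$ uniformly. In stage $1$ of a cycle, both states are called *alive*. In each later stage, a fresh uniform bit $b$ names the only alive state. The state does not move and no reward is given until the last step of a stage. The last step of stage $l$ is a *success* if the state is alive and the action is $f_l$.

- If $l<k$, a success leads to the alive state of the next stage, and a failure leads to the other state.
- If $l=k$, a success earns reward $1$. In either case the next state is $0$.

The optimal policy succeeds in every cycle, so $V^*_1(s_1)=J$. At the last step of a stage, $q^*_t(s,a)$ is the indicator of success. At earlier steps it is $0$ in stage $1$ and $\mathbf 1\{s=b\}$ in later stages. Thus $q^*_t=\Phi_t(b,f_l)$ for a known map $\Phi_t$, which ignores $b$ in stage $1$.

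Include one forecaster for each $g\in\{0,1\}^k$. At the update time $t_m$ that starts stage $l$, it checks whether the agent's stage-ending actions in this cycle were $g_1,\dots,g_{l-1}$. If so, it sets $b^g=s_{t_m}$, and otherwise it sets $b^g=1-s_{t_m}$. It outputs $\Phi_t(b^g,g_l)$ during the stage, and zero after the last cycle. Assumption 3.1 holds. The agent is alive exactly when its actions have matched $f$, so forecaster $f$ outputs $q^*$.

The forecasts are functions of the agent's history that do not involve $f$. Given $f$ and the history, the first state of each stage $l\ge2$ is uniform, because its bit $b$ is fresh. We can therefore couple the interaction with one in which these states are uniform and all rewards are zero. The second interaction is independent of $f$, and the two agree until the agent plays the full word $f$ in some cycle.

In the second interaction the agent plays at most $J$ words, so it plays $f$ with probability at most $J/2^k\le1/2$. Its expected true reward is at most $J/2$. The regret is therefore at least $J/2\ge M/(8\log_2M)$.

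*Error term.* Use one state and $n=2T$ actions. By Lemma B.3, there are unit vectors $z_1,\dots,z_n\in\mathbb R^{d-1}$ whose pairwise inner products are at most $\gamma=2\sqrt{\log n/(d-1)}$ in absolute value. Put $h=\min\{1/2,\varepsilon/\gamma\}$.

Forecaster $i\in[n]$ always outputs $q^i(a)=h(1+\langle z_i,z_a\rangle)\in[0,1]$. The vector $x^i_t$ is affine in $z_i$, so the dimension is at most $d$. Draw $f$ uniformly from $[n]$, and let action $a$ pay $h(1+\mathbf 1\{a=f\})$. Forecaster $f$ has error at most $h\gamma\le\varepsilon$.

The agent's observations do not depend on $f$ until it plays $f$. This happens with probability at most $T/n=1/2$. The regret is at least $hT/2$. ∎

**Proof of Corollary 5.6.** Use the random environment from the update term above, built for the schedule $t_m=m$. Let forecaster $f$ output $q^*$ under every schedule. Let each $g\ne f$ compute its table as above at update times, and repeat its last table at other times.

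With an update at every step, the disclosed tables are exactly those in the lower bound. This proves the second claim. For the third, apply Theorem 5.4 with $d=7$, $N\le T$, $\varepsilon=0$ and $M\le\sqrt T$. ∎

**Proof of Corollary 5.7.** Substitute $M=\lceil T/H\rceil$ and $\varepsilon=\beta H^a$ into Theorems 5.4 and 5.5. The decreasing term $T/H$ and the increasing term $\beta H^a\sqrt d\,T$ are equal at $H=(\beta\sqrt d)^{-1/(1+a)}\in[1,T]$. Rounding changes them by a constant factor. ∎

**Proof of Corollary 5.8.** Use as the pool a grid of at most $(GT+2)^p$ parameters that approximates every $\theta$ within $1/(GT)$. Rounding $\theta$ changes $q$ by at most $1/T$ and $u$ by at most $2/T$. Some grid point is thus $(\varepsilon+3/T)$-accurate. Apply Theorem 5.4 with $M=1$ and $d=3|\mathcal S||\mathcal A|$. ∎

## Appendix B. Supplementary lemmas

These facts are standard. We include their proofs for completeness.

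**Lemma B.1 (Leverage scores).** Let $\Sigma=\sum_nx_nx_n^\top$ and $\lambda_n=x_n^\top\Sigma^+x_n$. Then $\lambda_n\in[0,1]$ and $\sum_n\lambda_n=\operatorname{rank}\Sigma$. Moreover, for every $y$,
$$\langle y,x_n\rangle^2\le\lambda_n\sum_{n'}\langle y,x_{n'}\rangle^2 .$$

*Proof.* The matrix $(x_n^\top\Sigma^+x_{n'})_{n,n'}$ is an orthogonal projection with the same rank as $\Sigma$. This gives the first two claims. Since $x_n$ lies in the range of $\Sigma$, we have $\langle y,x_n\rangle=\langle\Sigma^{1/2}y,(\Sigma^+)^{1/2}x_n\rangle$. Cauchy–Schwarz gives the last claim. ∎

**Lemma B.2 (Bandit lower bound).** Let $n\ge2$, $m\ge1$ and $h=\min\{1/4,\sqrt{n/(32m)}\}$. Among $n$ Bernoulli arms, let a uniformly random one have mean $1/2+h$ and the others mean $1/2$. Every agent has expected regret at least $hm/4$ over $m$ pulls.

*Proof.* Let $N_j$ count the pulls of arm $j$. Write $\mathbb E_j$ for the case where arm $j$ is best, and $\mathbb E_0$ for the case where all arms are fair. The relative entropy of the fair case with respect to case $j$ is at most $4h^2\mathbb E_0N_j$. By Pinsker's inequality,
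$$\mathbb E_jN_j\le\mathbb E_0N_j+m\sqrt{2h^2\,\mathbb E_0N_j}.$$
By concavity, the average of the right side over $j$ is at most $m/n+m\sqrt{2h^2m/n}\le3m/4$. So at least $m/4$ pulls are suboptimal in expectation. ∎

**Lemma B.3 (Nearly orthogonal vectors).** For $n\ge2$ and $d'\ge1$, there are $n$ unit vectors in $\mathbb R^{d'}$ whose pairwise inner products are at most $2\sqrt{\log n/d'}$ in absolute value.

*Proof.* Draw the vectors independently and uniformly from $\{\pm1/\sqrt{d'}\}^{d'}$. By Hoeffding's inequality, a given pair violates the bound with probability at most $2/n^2$. There are fewer than $n^2/2$ pairs, so with positive probability none does. ∎
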